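\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\ud}{\,\mathrm{d}}

\begin{document}

\title{\bf Why is Borda optimal for perfect peer graders?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In ordinal peer grading, every student ranks a bundle of $k$ exam papers, and these short rankings are merged into one. Caragiannis, Krimpas, and Voudouris proved that, for an infinite population of graders who make no mistakes, Borda is the best type-ordering aggregation rule, whatever the bundle size and the bivariate performance objective. We prove this theorem without computing any probability: two papers simply exchange some of the papers they are compared to. The argument needs symmetry but not independence, so it also applies to an exam with $n$ students, where Borda is optimal up to an additive $3k^4/n$. In addition, we give a short proof that their performance formula for arbitrary noise describes finite exams. Its error term is again $3k^4/n$, in place of $k^{\Theta(k^2)}/n$.
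\end{abstract}

\section{Introduction}\label{sec:intro}
An online course with tens of thousands of students cannot hire enough people to read every exam paper. In {\em ordinal peer grading}, the students do the reading. Each of them ranks a bundle of $k$ papers, each paper belongs to $k$ bundles, and an {\em aggregation rule} turns the results into a ranking of the whole class. The most obvious rule is Borda, which awards points for positions and adds them up. Can a cleverer use of the positions do better?

\citet{CKV15} showed that, with perfect graders and suitably formed bundles, Borda orders an expected $1-\mathcal{O}(1/k)$ fraction of the pairs of papers correctly. The same authors later introduced the {\em type-ordering aggregation rules}, which may use the entire multiset of positions that a paper receives \citep{CKV16}. Their main optimality result (Theorem~3 there) says that, with infinitely many perfect graders, no such rule improves on Borda. They derive it from a general framework. They compute the probability of each type, express performance as a sum of weights defined by double integrals (their Theorem~1), and compare opposite weights through a ratio of products of type probabilities. The last step is short, but the computation behind it requires all comparisons to be independent. This is false in a finite exam, and the gap is bridged by three lemmas and several pages of estimates (their Appendix~B).

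We replace the computation by one observation. Let paper $x$ be better than paper $y$. If $x$ loses to some paper while $y$ beats another, then exchanging these two opponents reverses both results. Hence an outcome in which $y$ has more wins than $x$ is at most as likely as its mirror image, and a rule can do no better than to prefer the paper with more wins. This is what Borda does. The resulting proof uses no type probabilities, weights, or likelihood ratios. Nor does it use independence, so it covers finite exams without any passage to the limit.

For completeness, we also reprove the performance formula, for every noise matrix, together with its justification for finite exams. Here a rounding argument replaces the estimates, and the error term drops from $\frac52\binom{2k-1}{k}^2k^{k^2+2k+4}/n$ to $3k^4/n$. The proof of the optimality theorem does not depend on this part.

The optimality of ranking by a natural score is an old theme in statistics; see \citet{BG52}, \citet{H63}, and \citet{E67}. A close recent relative is due to \citet[Appendix~E.2]{SPA25}, who use sufficiency and the form of the likelihood to show that ranking by the number of successes in independent Bernoulli trials is Bayes optimal. We use none of these results, but several of our ingredients are borrowed. Counting Borda points as wins, and conditioning on the places of two papers in the bundle graph, both appear in \citet{CKV15}. Optimizing each pair of outcomes separately is also how \citet{CKV16} conclude. For finite exams we use the standard comparison of sampling with and without replacement \citep{F77} and a standard switching argument \citep[as in][]{GM90}, both proved below. Our contribution is the use of the exchange of opponents, and the shorter analysis that results.

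Section~\ref{sec:prelim} describes the model. The optimality theorem is proved in full in Section~\ref{subsec:borda}. Sections~\ref{subsec:finite} and~\ref{subsec:formula} treat finite exams and imperfect graders, with one estimate on random bundles proved in Appendix~\ref{app:bundles}. Section~\ref{sec:open} lists some questions.

\section{Preliminaries}\label{sec:prelim}
We work in the model of \citet{CKV16}. A paper is identified with its rank in the {\em ground truth}, so smaller means better, and we say that $x$ {\em beats} $z$ if $x<z$. We assume $k\geq 2$, since for $k=1$ there is only one type-ordering rule. We write $m=k(k-1)$ and $[m]=\{1,\dots,m\}$.

\subsection{Forming the bundles}\label{subsec:bundles}
A paper meets $k-1$ others in each of its $k$ bundles. We call them its {\em opponents} and list them bundle by bundle, in an order that does not depend on the ground truth. The list has $m$ entries.

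In the {\em infinite model}, the papers are the points of $[0,1]$. For any two papers, their $2k$ bundles are distinct and their $2m$ opponents are independent and uniform in $[0,1]$.

In the {\em finite model}, there are $n>k$ students, and a bipartite {\em bundle graph} joins each of the $n$ papers to its graders. The graph is built in $k$ rounds. Each round adds a perfect matching, chosen uniformly among those that use no earlier edge and give no student her own paper. The true ranks $1,\dots,n$ are assigned to the papers uniformly at random, independently of the graph.

\subsection{Grading the bundles}
Given the bundles and the ground truth, the graders act independently. A grader puts the $j$-th best paper of her bundle in position $i$ with probability $p_{i,j}$, where $P=(p_{i,j})$ is the {\em noise matrix}. Graders are {\em perfect} if $P$ is the identity.

\subsection{Aggregation rules and their performance}
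The {\em type} of a paper is the sorted vector $\sigma=(\sigma_1,\dots,\sigma_k)$ of the positions it receives. A {\em type-ordering aggregation rule} sorts the papers by a fixed strict ordering $\succ$ of the types, and puts papers of the same type in uniformly random order. {\em Borda} sorts the papers by decreasing score $\sum_i(k+1-\sigma_i)$. It may break ties using the types, independent randomness, or both. A {\em Borda ordering} is an ordering of the types along which the score does not increase.

Given a rule and papers $x<y$, let $Q(x,y)$ be the probability that the rule puts $x$ ahead of $y$ in the infinite model. We write $Q_n$ for the same probability in the finite model. A {\em bivariate performance objective} is a measurable function $f:[0,1]^2\to[0,1]$, and the {\em performance} of the rule is
\begin{align}\label{eq:performance}
C=\int_0^1\int_x^1 f(x,y)\,Q(x,y)\ud y\ud x.
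\end{align}
To read $C$ as a fraction, divide by $\int_0^1\int_x^1 f(x,y)\ud y\ud x$, which does not depend on the rule.

\section{Analysis of type-ordering aggregation rules}\label{sec:analysis}

\subsection{Borda is optimal: exchanging opponents}\label{subsec:borda}
The {\em record} of a paper is the set $S\subseteq[m]$ of indices of the opponents it beats. A perfect grader gives a paper one point, plus one for every paper it beats in her bundle. So, with perfect graders, the record determines the type, and the Borda score is $k+|S|$.

Fix papers $x<y$, with opponents $a_1,\dots,a_m$ and $b_1,\dots,b_m$, respectively. Let $w(S,T)$ be the probability that $x$ has record $S$ and $y$ has record $T$. All we need about the $2m$ opponents is that they are {\em exchangeable}: no fixed permutation of them changes their joint distribution.

\begin{lemma}\label{lem:exchange}
If $|S|\geq|T|$, then $w(S,T)\geq w(T,S)$.
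\end{lemma}

\begin{proof}
Since each list of opponents can be permuted, $w$ depends only on the sizes of its arguments. So we may assume that $T\subseteq S$. Suppose that $x$ has record $T$ and $y$ has record $S$. Then
\[
a_i\leq x<y<b_i\qquad\text{for every } i\in S\setminus T.
\]
After exchanging $a_i$ and $b_i$ for all these $i$, paper $x$ has record $S$ and paper $y$ has record $T$. The exchange is a fixed permutation of the opponents, so it preserves probabilities.
\end{proof}

\begin{theorem}[\citealp{CKV16}, Theorem 3]\label{thm:borda}
In the infinite model with perfect graders, for every bundle size and every bivariate performance objective, Borda with any tie-breaking performs at least as well as every type-ordering aggregation rule.
\end{theorem}

\begin{proof}
Take any of these rules. Let $r(S,T)$ be the probability that it puts a paper with record $S$ ahead of a paper with record $T$. As $r(S,T)+r(T,S)=1$, we have
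\begin{align}\label{eq:max}
2Q(x,y)=\sum_{S,T}\big(r(S,T)\,w(S,T)+r(T,S)\,w(T,S)\big)\leq\sum_{S,T}\max\{w(S,T),w(T,S)\}.
\end{align}
The right side does not depend on the rule. By Lemma~\ref{lem:exchange}, Borda attains it in every term: Borda prefers the larger record when $|S|\neq|T|$, and $w(S,T)=w(T,S)$ when $|S|=|T|$. So Borda maximizes $Q(x,y)$ for all $x<y$, and hence maximizes (\ref{eq:performance}).
\end{proof}

The same exchange shows that no other ordering of the types is optimal. Let $0<x<y<1$ and $T\subsetneq S$. The exchange only produces outcomes in which the opponents of $x$ indexed by $S\setminus T$ are worse than $y$. With positive probability, the records are $S$ and $T$ while these opponents lie between $x$ and $y$. So Lemma~\ref{lem:exchange} is strict when $|S|>|T|$. Every type comes from some record, so any ordering that is not a Borda ordering makes (\ref{eq:max}) strict. It therefore performs strictly worse, unless $f(x,y)=0$ for almost all $x<y$.

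\subsection{Finite exams}\label{subsec:finite}
Fix ranks $\chi<\upsilon$ in the finite model, and set $\varepsilon=3k^4/n$. We assume $\varepsilon<1$, as the bounds below are trivial otherwise. Let $\Delta$ be the event that $\chi$, $\upsilon$, and the entries of their two lists are $2m+2$ different papers.

\begin{lemma}\label{lem:distinct}
The event $\Delta$ has probability at least $1-\varepsilon$. Given $\Delta$, the $2m$ opponents form a uniformly random sequence of distinct elements of $[n]\setminus\{\chi,\upsilon\}$.
\end{lemma}

The proof is in Appendix~\ref{app:bundles}. Given $\Delta$, the opponents are exchangeable. So the proofs of Lemma~\ref{lem:exchange} and Theorem~\ref{thm:borda} apply unchanged, and Borda maximizes the conditional probability of ordering the pair correctly. Another rule can gain at most $\varepsilon$ on the complement of $\Delta$. This proves the following.

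\begin{corollary}\label{cor:finite}
In the finite model with perfect graders, for all $\chi<\upsilon$, the value of $Q_n(\chi,\upsilon)$ under any type-ordering aggregation rule exceeds its value under Borda by at most $3k^4/n$. Hence the same holds for every weighted average over the pairs.
\end{corollary}

\subsection{The performance formula for imperfect graders}\label{subsec:formula}
Now let the noise matrix be arbitrary. For a type $\sigma$, let $N(\sigma)$ be the number of its distinct rearrangements, and define
\begin{align*}
\theta_\sigma(x)&=N(\sigma)\prod_{i=1}^k\sum_{j=1}^k p_{\sigma_i,j}\binom{k-1}{j-1}x^{j-1}(1-x)^{k-j},\\
W(\sigma,\sigma')&=\int_0^1\int_x^1 f(x,y)\,\theta_\sigma(x)\,\theta_{\sigma'}(y)\ud y\ud x.
\end{align*}
The first part of the next statement is Theorem~1 of \citet{CKV16}, and we derive it as they do. The second part sharpens their Appendix~B.

\begin{theorem}\label{thm:formula}
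For every noise matrix and bivariate performance objective, the type-ordering aggregation rule $\succ$ has performance
\begin{align}\label{eq:formula}
C=\sum_{\sigma\succ\sigma'}W(\sigma,\sigma')+\frac12\sum_\sigma W(\sigma,\sigma).
\end{align}
Moreover, $|Q_n(\chi,\upsilon)-Q(\chi/n,\upsilon/n)|\leq 3k^4/n$ for all $1\leq\chi<\upsilon\leq n$.
\end{theorem}

\begin{proof}
In the infinite model, $x$ is the $j$-th best paper of a bundle with probability $\binom{k-1}{j-1}x^{j-1}(1-x)^{k-j}$, and different bundles are independent. So $x$ and $y$ get types $\sigma$ and $\sigma'$ with probability $\theta_\sigma(x)\theta_{\sigma'}(y)$. The rule then puts $x$ first if $\sigma\succ\sigma'$, and does so with probability $1/2$ if $\sigma=\sigma'$. Substituting in (\ref{eq:performance}) gives (\ref{eq:formula}).

For the second part, take $x=\chi/n$ and $y=\upsilon/n$ in the infinite model. Apply the rounding $z\mapsto\lceil nz\rceil$ to $x$, $y$, and their $2m$ opponents, and let $\Gamma$ be the event that the results are all different. Any two of them coincide with probability at most $1/n$. Since $m+1\leq k^2$, the event $\Gamma$ fails with probability at most $\binom{2m+2}{2}/n\leq 2k^4/n\leq\varepsilon$.

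Given $\Gamma$, rounding preserves all comparisons, and the rounded opponents form a uniformly random sequence of distinct elements of $[n]\setminus\{\chi,\upsilon\}$. By Lemma~\ref{lem:distinct}, this is the distribution of the opponents in the finite model given $\Delta$. In both cases the $2k$ bundles are distinct, so they are graded independently. Hence the rule orders the pair correctly with the same conditional probability $c$ in both models. As $\Gamma$ and $\Delta$ have probability at least $1-\varepsilon$, both $Q(x,y)$ and $Q_n(\chi,\upsilon)$ lie between $(1-\varepsilon)c$ and $(1-\varepsilon)c+\varepsilon$.
\end{proof}

Since $Q$ is a polynomial, it follows that
\[
\lim_{n\to\infty}\frac1{n^2}\sum_{\chi<\upsilon}f(\chi/n,\upsilon/n)\,Q_n(\chi,\upsilon)=C
\]
for every Riemann integrable $f$. Also, the weights do not depend on $\succ$. So maximizing (\ref{eq:formula}) is the maximization version of feedback arc set on the complete directed graph of types with weights $W$, which is Theorem~2 of \citet{CKV16}.

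\section{Open problems}\label{sec:open}
The exchange argument relies on two facts: the graders are perfect, and the rule does not look at who the opponents are. Each suggests a question. For which noise matrices does Borda remain optimal for every objective? And, with perfect graders, how much can a rule gain for a given $k$ by also using the scores of the opponents? It would also be interesting to find the right dependence on $k$ in Corollary~\ref{cor:finite}. Our bound gives up on a pair as soon as any paper is repeated in its lists, which may be wasteful.

\appendix

\section{Repeated opponents are rare}\label{app:bundles}
\begin{proof}[Proof of Lemma~\ref{lem:distinct}]
Let $u$ and $v$ be the nodes of the bundle graph that receive the ranks $\chi$ and $\upsilon$. They form a uniformly random pair of distinct paper nodes, independent of the graph. The graph and this pair determine whether $\Delta$ holds. Given them, the remaining ranks are assigned uniformly to the remaining paper nodes. This proves the second claim.

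If $\Delta$ fails, then either $u$ or $v$ lies on a $4$-cycle, or $v$ is an opponent of $u$, or $v$ is an opponent of an opponent of $u$. Given the graph and $u$, at most $m+m(m-1)=m^2$ nodes $v\neq u$ fall in the last two cases. Together these cases have probability at most $m^2/(n-1)\leq k^4/n$. It remains to show that a fixed node lies on a $4$-cycle with probability at most $k^4/n$.

Consider one round. Condition on the earlier rounds and on at most three prescribed edges belonging to the current matching. The matching is then uniform among the {\em feasible} ones, those that contain the prescribed edges and no forbidden edge. At most $k$ edges are forbidden at each node.

Let $(a,b)$ be a further edge, and let $M$ be a feasible matching that contains it. At least $n-2k-4$ other edges $(a',b')$ of $M$ are not prescribed and have neither $(a,b')$ nor $(a',b)$ forbidden. Replacing $(a,b),(a',b')$ by $(a,b'),(a',b)$ gives a feasible matching without $(a,b)$. From the result we can recover $a'$ and $b'$, as the partners of $b$ and $a$, and hence $M$. So the feasible matchings without $(a,b)$ are at least $n-2k-4$ times as many as those with it, and $(a,b)$ is chosen with conditional probability at most $1/(n-2k-3)$.

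At most $n^3/2$ cycles of length $4$ in $K_{n,n}$ pass through a fixed node, and rounds can be assigned to the edges of each in $k^4$ ways. Applying the above bound to the four edges in the order of their rounds, we find that the node lies on a $4$-cycle with probability at most
\[
\frac{k^4n^3}{2(n-2k-3)^4}\leq\frac12\left(\frac{48}{41}\right)^4\frac{k^4}{n}<\frac{k^4}{n}.
\]
Here we used $2k+3\leq 7k^4/16\leq 7n/48$, which holds because $k\geq2$ and $n>3k^4$.
\end{proof}

\end{document}
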